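# SHARP RESIDUAL RATES FOR SPLIT FIXED POINT PROBLEMS WITH FIRMLY NONEXPANSIVE-LIKE MAPPINGS IN $L_p$, $p>2$, AND IN A RENORMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Li solved the split common fixed point problem for a firmly nonexpansive-like mapping $S$, defined through the duality mapping $J^p$, in $p$-uniformly convex and uniformly smooth Banach spaces. For $2<p<\infty$ and the problem $Ax\in F(S)$, we ask how small $\|Ax-SAx\|$ can be made with $N$ evaluations of $S$. The classical estimate has order $N^{-1/p}$. When both spaces are $L_p$ spaces, we give an explicit iteration that attains $N^{-1/2}$ for every $p$, and we show that this order is optimal on $L_p[0,1]$. We then change the norm of the target space by a factor arbitrarily close to one, keeping it $p$-uniformly convex and uniformly smooth, so that the optimal order becomes $N^{-1/p}$. Both lower bounds are worst-case bounds over $S$ and hold for all methods, including randomized ones.

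**MSC.** 47H09, 47J25, 46B03, 68Q25.

## 1. Introduction

In 1994, Censor and Elfving [2] formulated the split feasibility problem, which asks for a point of one convex set whose linear image lies in another. In 2009, Censor and Segal [3] replaced the two sets by fixed point sets. Given a bounded linear operator $A:E_1\to E_2$ and self-mappings $T$ of $E_1$ and $S$ of $E_2$, their split common fixed point problem is to find $x^*$ with
$$x^*\in F(T)\quad\text{and}\quad Ax^*\in F(S).\tag{1.1}$$
We write $\Gamma$ for the set of solutions.

In 2008, Schöpfer, Schuster and Louis [4] treated split feasibility in Banach spaces by a Landweber step in the dual space. In 2020, Zhou, Tan and Li [1] combined this step with inertia and shrinking projections:
$$\begin{cases}
w_n=J_*\big(Jx_n+\theta_nJ(x_n-x_{n-1})\big),\\
z_n=J_*\big(Jw_n-\gamma_nA^*J(I-S)Aw_n\big),\\
y_n=J_*\big(\alpha_nJz_n+(1-\alpha_n)JTz_n\big),\\
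C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(z_n,u)\le\Delta_p(w_n,u)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1.2}$$
Here $C_1=E_1$, the sequence $\{\theta_n\}$ is bounded, and the notation is recalled in Section 2. Their spaces are $p$-uniformly convex and uniformly smooth, $T$ is closed and left Bregman quasi-nonexpansive, and $S$ is firmly nonexpansive-like. They proved strong convergence and gave no rate. For $T=I$, summing their basic inequality shows that the Landweber step alone reaches $\|Ax-SAx\|=O(N^{-1/p})$ in $N$ steps. We know of no better earlier bound for this class, even in $L_p$.

Optimal rates are known for several neighbouring problems. For one nonexpansive mapping in a Hilbert space, Halpern's iteration has residual $O(1/N)$ (see Lieder [6]), and Park and Ryu [7] proved an exactly matching lower bound. For convex minimization over high-dimensional $\ell_p$ balls with $p>2$, the optimal exponent deteriorates as $p$ grows; see Nemirovski and Yudin [8] and Guzmán and Nemirovski [9]. Recently, Diakonikolas, Guzmán and Martínez-Rubio [10] obtained lower bounds for $\ell_p$-nonexpansive mappings. These results do not settle the present problem, since $S$ need not be nonexpansive and $A^*J(I-S)A$ need not be a gradient.

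In this paper we determine how far the order $N^{-1/p}$ can be improved. For $2<p<\infty$ and $T=I$, we prove the following.

1. If $E_1$ and $E_2$ are $L_p$ spaces, an explicit iteration has last-iterate residual $O(N^{-1/2})$ (Theorem 3.2). Thus $O(\varepsilon^{-2})$ evaluations suffice for accuracy $\varepsilon$, instead of $O(\varepsilon^{-p})$.
2. On $L_p[0,1]$, no method has a better worst-case order (Theorem 3.5(I)).
3. Under the hypotheses of [1] alone, no method improves the worst-case order $N^{-1/p}$. This happens already for $E_1=L_p[0,1]$ and $E_2$ an arbitrarily small renorming of $L_p[0,1]$ (Theorem 3.5(II)).

The optimal exponent therefore depends on the norm of $E_2$, and not only on its isomorphism class. Section 4 adds a firmly nonexpansive-like mapping $T$ and gives a strongly convergent variant. Section 5 shows that (1.2) is no faster than $N^{-1/p}$ in the worst case, even in $\ell_p^2$. It also shows that the improvement does not extend to left Bregman quasi-nonexpansive $T$.

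## 2. Preliminaries

Throughout, spaces are real, measures are $\sigma$-finite, $A\ne0$, $2<p<\infty$ and $1/p+1/q=1$.

A Banach space is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$ for some $c>0$. It is *$q$-uniformly smooth* if its modulus of smoothness is at most $Ct^q$. A space $E$ is $p$-uniformly convex and uniformly smooth exactly when $E^*$ is $q$-uniformly smooth and uniformly convex [17, Section 1.e]. We call such spaces *admissible*. Every $L_p(\mu)$ is admissible.

For admissible $E$, the duality mapping $J=J_E^p:E\to E^*$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. Its inverse is $J_*=J^q_{E^*}$. Both mappings are odd, continuous and strictly monotone. In $L_p$, we have $Jx=|x|^{p-2}x$ pointwise. The Bregman distance is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p,$$
and $\Pi_Cx$ is the minimizer of $\Delta_p(x,\cdot)$ over a nonempty closed convex set $C$.

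**Definition 2.1** ([1]). A mapping $S:E\to E$ is *firmly nonexpansive-like* if
$$\langle J(x-Sx)-J(y-Sy),\,Sx-Sy\rangle\ge0\qquad\text{for all }x,y\in E.\tag{2.1}$$
A mapping $T$ with $F(T)\ne\emptyset$ is *left Bregman quasi-nonexpansive* if $\Delta_p(Tx,x^*)\le\Delta_p(x,x^*)$ for all $x\in E$ and $x^*\in F(T)$.

The version of (2.1) with the normalized duality mapping is due to Aoyama, Kohsaka and Takahashi [5]. We always use $J^p$, as in [1]. Both classes in Definition 2.1 depend on the norm, and both are preserved by the rescaling $S\mapsto\lambda S(\cdot/\lambda)$, $\lambda>0$.

If $Ax^*\in F(S)$ and $r=Ax-SAx$, then (2.1) gives
$$\langle A^*Jr,\,x-x^*\rangle\ge\|r\|^p.\tag{2.2}$$

**Definition 2.2.** An *$N$-evaluation method* draws a random seed $\omega$. For $k=1,\dots,N$, it chooses $\xi_k\in E_2$ as a measurable function of $\omega,S\xi_1,\dots,S\xi_{k-1}$. It then outputs $\hat x\in E_1$ as a measurable function of $\omega,S\xi_1,\dots,S\xi_N$. The method knows $N$, $A$ and both spaces. The points $\xi_k$ need not lie in the range of $A$.

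The first lemma records the classical estimate.

**Lemma 2.3** (cf. [4], [1, (3.4)]). *Let $E_1,E_2$ be admissible. There is an $N$-evaluation method such that*
$$\|A\hat x-SA\hat x\|\le C\|A\|\,\|x^*\|\,N^{-1/p}$$
*whenever $S$ is firmly nonexpansive-like and $Ax^*\in F(S)$. The constant $C$ depends only on $E_1$ and $p$.*

*Proof.* By [16], there is $C_q>0$ with $\|u-v\|^q\le\|u\|^q-q\langle v,J_*u\rangle+C_q\|v\|^q$ on $E_1^*$. Put $x_0=0$, $r_n=Ax_n-SAx_n$ and $Jx_{n+1}=Jx_n-\gamma A^*Jr_n$, where $\gamma^{q-1}=q/(2C_q\|A\|^q)$. Then (2.2) yields
$$\Delta_p(x_{n+1},x^*)\le\Delta_p(x_n,x^*)-\tfrac\gamma2\|r_n\|^p.$$
Sum over $n<N$ and output the iterate with the smallest residual. ∎

**Lemma 2.4** (Marcinkiewicz and Zygmund [18]). *If $L:L_q(\mu_2)\to L_q(\mu_1)$ is bounded and linear, then for every finite family $\{f_n\}$,*
$$\Big\|\big(\textstyle\sum_n|Lf_n|^2\big)^{1/2}\Big\|_q\le\|L\|\,\Big\|\big(\sum_n|f_n|^2\big)^{1/2}\Big\|_q .$$

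The next lemma is a pathwise Burkholder–Davis–Gundy inequality of the kind found by Beiglböck and Siorpaes [14]. We prove the form that we need. For a sequence $\{s_n\}$, write $Ds_n=s_{n+1}-s_n$.

**Lemma 2.5.** *Let $G_0=0,G_1,\dots,G_N$ be real numbers. Put $V_n=\sum_{k<n}(DG_k)^2$ and $h_n=G_n(G_n^2+V_n)^{q/2-1}$, with $h_n=0$ if $G_n=0$. Then*
$$\tfrac1q|G_N|^q\le\sum_{n<N}h_n\,DG_n+10\,V_N^{q/2}.$$

*Proof.* Put $M_n=G_n^2+V_n$. Fix $n$ with $g=DG_n\ne0$. Then $M_{n+1}=M_n+2G_ng+2g^2$. Let
$$e=\tfrac1q\big(M_{n+1}^{q/2}-M_n^{q/2}\big)-h_ng.$$

If $g^2\le M_n$, concavity of $t^{q/2}$ gives $e\le g^2M_n^{q/2-1}$, and we have $V_{n+1}\le2M_n$.

If $g^2>M_n$, then $M_{n+1}\le5g^2$ and $|h_n|\le|g|^{q-1}$. So $e\le(5^{q/2}/q+1)|g|^q\le\frac72|g|^q$, and we have $V_{n+1}\le2g^2$.

Since $2^{1-q/2}\le\sqrt2$, both cases give
$$e\le5g^2V_{n+1}^{q/2-1}\le\tfrac{10}q\big(V_{n+1}^{q/2}-V_n^{q/2}\big),$$
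where the last step uses concavity again. Steps with $g=0$ contribute nothing. Summing over $n$ proves the lemma. ∎

The last lemma is a form of the resisting oracle argument of [8].

**Lemma 2.6.** *Let $e_i\to0$ weakly in $E^*$, and let $\delta>0$ and $m\ge1$. Suppose that each tuple $i_1<\dots<i_k$ with $1\le k\le m$ is assigned a continuous mapping $S_{i_1\dots i_k}:E\to E$, and that*
$$S_{i_1\dots i_m}\xi=S_{i_1\dots i_k}\xi\qquad\text{whenever }\sup_{i\ge i_k}|\langle e_i,\xi\rangle|\le\delta.\tag{2.3}$$
*Consider any rule that chooses $\xi_1,\dots,\xi_m$ as in Definition 2.2, and let $\tau\in(0,1)$. Then there is a tuple $i_1<\dots<i_m$ such that, when the rule is run on $S_{i_1\dots i_m}$, we have $|\langle e_{i_m},\xi_m\rangle|\le\delta$ with probability at least $1-\tau$.*

*Proof.* We define indices $i_k$ and random points $\xi_k'$ by induction. Let $\xi'_k$ be the point that the rule chooses after receiving the answers $S_{i_1\dots i_j}\xi'_j$, $j<k$. It depends only on $\omega$ and $i_1,\dots,i_{k-1}$. For each $\omega$, we have $\langle e_i,\xi_k'\rangle\to0$. Hence some nonrandom $i_k>i_{k-1}$ satisfies $\sup_{i\ge i_k}|\langle e_i,\xi'_k\rangle|\le\delta$ with probability at least $1-\tau/m$. On the intersection of these $m$ events, (2.3) and induction give $\xi_k=\xi_k'$ for all $k\le m$. ∎

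## 3. Main Results

In this section, the standing conditions are:

1. $E_1$ and $E_2$ are admissible;
2. $A:E_1\to E_2$ is bounded and linear;
3. $S:E_2\to E_2$ is firmly nonexpansive-like;
4. $T=I$, so that $\Gamma=\{x:Ax\in F(S)\}$.

### 3.1. An algorithm in $L_p$ spaces

**Algorithm.** Let $E_1=L_p(\mu_1)$, $E_2=L_p(\mu_2)$ and $x_1\in E_1$. Put $G_0=V_0=0$ and, for $n\ge1$,
$$\begin{cases}
G_n=n^{p/2}A^*J(I-S)Ax_n,\\
V_n=V_{n-1}+(G_n-G_{n-1})^2,\\
z_n=x_1-\gamma\,G_n\,(G_n^2+V_n)^{q/2-1},\\
x_{n+1}=\lambda_nx_n+(1-\lambda_n)z_n,
\end{cases}\tag{3.1}$$
where $\lambda_n=\big(\frac n{n+1}\big)^{p/2}$ and $\gamma=(20p^2\|A\|^q)^{-1}$.

Products and powers are pointwise, and $z_n=x_1$ wherever $G_n=0$. Since $|z_n-x_1|\le\gamma|G_n|^{q-1}$, we have $z_n\in E_1$. Each step uses $A$, $A^*$ and $S$ once. The pointwise normalization is modelled on AdaGrad [13].

For $n\ge0$, put
$$W_n=n^{p/2},\qquad a_n=W_{n+1}-W_n,\qquad b_n=W_nW_{n+1}/a_n.$$
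In particular, $W_0=b_0=0$. The analysis rests on the following scalar inequality.

**Lemma 3.1.** *Let $r_0,\dots,r_N$ be real numbers and $v_n=|r_n|^{p-2}r_n$. Then*
$$\Big(\sum_{n<N}\big(D(W_nv_n)\big)^2\Big)^{q/2}\le p^2\Big(W_N|r_N|^p+\sum_{n<N}b_n\,Dv_n\,Dr_n\Big).$$

*Proof.* Put $s_n=|r_n|^{p/2-1}r_n$, $\sigma_n=W_ns_n$ and $\beta=1-2/p\in(0,1)$. Then $W_nv_n=\sigma_n|s_n|^\beta$. Direct expansion gives
$$W_{n+1}s_{n+1}^2-W_ns_n^2+b_n(Ds_n)^2=(D\sigma_n)^2/a_n .$$
Therefore
$$Q:=W_Ns_N^2+\sum_{n<N}b_n(Ds_n)^2=\sum_{n<N}(D\sigma_n)^2/a_n,\tag{3.2}$$
and the partial sums show that $W_ns_n^2\le Q$ for every $n\le N$.

Since $|t^\beta-1|\le|t-1|$ for $t\ge0$, we have $|s_n|\,\big||s_{n+1}|^\beta-|s_n|^\beta\big|\le|s_n|^\beta|Ds_n|$. Hence
$$|D(W_nv_n)|\le|s_{n+1}|^\beta|D\sigma_n|+W_n|s_n|^\beta|Ds_n|.$$
The mean value theorem gives $a_n\le\frac p2W_{n+1}^\beta$, so
$$|s_{n+1}|^{2\beta}\le Q^\beta W_{n+1}^{-\beta}\le\frac{pQ^\beta}{2a_n},\qquad
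W_n^2|s_n|^{2\beta}\le Q^\beta W_nW_{n+1}^{1-\beta}\le\frac p2Q^\beta b_n .$$
By (3.2) and $1+\beta=2/q$, it follows that
$$\sum_{n<N}\big(D(W_nv_n)\big)^2\le pQ^\beta\sum_{n<N}\Big(\frac{(D\sigma_n)^2}{a_n}+b_n(Ds_n)^2\Big)\le2p\,Q^{2/q}.$$
Thus the left side of the asserted inequality is at most $2pQ$.

Finally, by the Cauchy–Schwarz inequality,
$$(Ds_n)^2=\frac{p^2}4\Big(\int_{r_n}^{r_{n+1}}|t|^{p/2-1}dt\Big)^2\le\frac{p^2}{4(p-1)}Dv_nDr_n\le\frac p2\,Dv_nDr_n .$$
So $Q\le\frac p2\big(W_N|r_N|^p+\sum_{n<N}b_nDv_nDr_n\big)$, and the lemma follows. ∎

**Theorem 3.2.** *Let $E_1=L_p(\mu_1)$ and $E_2=L_p(\mu_2)$, with $2<p<\infty$. Suppose that $S$ is firmly nonexpansive-like and $\Gamma\ne\emptyset$. Then, for every $N\ge1$, the iterates of (3.1) satisfy*
$$\|Ax_N-SAx_N\|\le\frac{20p^2\|A\|\operatorname{dist}(x_1,\Gamma)}{\sqrt N},\qquad\|x_N-x_1\|\le q\operatorname{dist}(x_1,\Gamma).$$

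*Proof.* Fix $x^*\in\Gamma$ and let $R=\|x_1-x^*\|$. Set $x_0=z_0=x_1$, and write
$$r_n=Ax_n-SAx_n,\qquad v_n=Jr_n,\qquad F_n=A^*v_n.$$
Then $G_n=W_nF_n$. Define
$$\mathcal Q=W_N\|r_N\|^p+\sum_{n<N}b_n\langle Dv_n,Dr_n\rangle\ \ge0.$$

For $n\ge0$, we have $W_{n+1}x_{n+1}=W_nx_n+a_nz_n$. This can be written in the two forms
$$W_nDx_n=a_n(z_n-x_{n+1}),\qquad W_{n+1}Dx_n=a_n(z_n-x_n).$$
Consequently,
$$b_n\langle DF_n,Dx_n\rangle=\langle G_{n+1},z_n-x_{n+1}\rangle-\langle G_n,z_n-x_n\rangle .$$
Summing over $n<N$, we obtain the identity
$$\langle G_N,x_N-x^*\rangle+\sum_{n<N}b_n\langle DF_n,Dx_n\rangle=\sum_{n<N}\langle DG_n,z_n-x^*\rangle.\tag{3.3}$$
By (2.1), $\langle DF_n,Dx_n\rangle=\langle Dv_n,A\,Dx_n\rangle\ge\langle Dv_n,Dr_n\rangle$. Together with (2.2), this shows that the left side of (3.3) is at least $\mathcal Q$.

On the right side, $z_n=x_1-\gamma h_n$ in the notation of Lemma 2.5. Applying that lemma pointwise and integrating, we get
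$$\mathcal Q\le R\|G_N\|_q-\frac\gamma q\|G_N\|_q^q+10\gamma\int V_N^{q/2}\,d\mu_1.\tag{3.4}$$
Now $DG_n=A^*D(W_nv_n)$. Lemma 2.4, followed by a pointwise application of Lemma 3.1, gives
$$\int V_N^{q/2}d\mu_1\le\|A\|^q\int\Big(\sum_{n<N}\big(D(W_nv_n)\big)^2\Big)^{q/2}d\mu_2\le p^2\|A\|^q\mathcal Q .$$
By the choice of $\gamma$, the last term of (3.4) is at most $\mathcal Q/2$. Young's inequality now yields
$$0\le\frac{\mathcal Q}2\le R\|G_N\|_q-\frac\gamma q\|G_N\|_q^q\le\frac{\gamma^{1-p}R^p}p.\tag{3.5}$$
Hence $N^{p/2}\|r_N\|^p\le\gamma^{1-p}R^p$, that is, $\|r_N\|\le(20p^2)^{1/q}\|A\|R/\sqrt N$.

Moreover, (3.5) gives $\|z_N-x_1\|\le\gamma\|G_N\|_q^{q-1}\le qR$ for every $N$. Since $x_N$ is a convex combination of $z_0,\dots,z_{N-1}$, we have $\|x_N-x_1\|\le qR$. Take the infimum over $x^*\in\Gamma$. ∎

**Remark.** The right side of (3.3) is a regret in the sense of online learning. The identity is related to Cutkosky's online-to-batch conversion [11] and to Diakonikolas's potential for Halpern's iteration [12]. Regret bounds derived from martingale inequalities appear in [15]. The additional ingredient here is that, by Lemmas 2.4 and 3.1, the left side of (3.3) controls the square function that bounds the right side.

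### 3.2. Lower bounds

We first give a criterion for a lower bound. For a finitely supported sequence $f=(f_i)_{i\ge1}$ of nonnegative numbers, write $|f|=\sum_if_i$.

**Lemma 3.3.** *Let $K\ge1$, $\kappa>0$ and $e_0,e_1,\ldots\in E_2^*$. Put $u(f)=\sum_{i\ge1}f_i(e_0+e_i)$. Assume the following, where $f\ge0$ is any nonzero finitely supported sequence.*

- **(H1)** *$K^{-1}|f|\le\|u(f)\|\le K|f|$.*
- **(H2)** *$0\le\langle e_i,J_*u(f)\rangle\le K|f|^{q-2}f_i$ for all $i\ge1$.*
- **(H3)** *$A^*e_0=0$, and $e_i\to0$ weakly.*
- **(H4)** *For every set $\mathcal I$ of $m$ positive integers, there is $x\in E_1$ with $\|x\|\le Km^\kappa$ and $\langle e_i,Ax\rangle\ge1$ for all $i\in\mathcal I$.*

*Then, for every $N$-evaluation method and $\tau\in(0,1)$, there is a continuous firmly nonexpansive-like mapping $S$ such that $\Gamma$ meets the closed unit ball and, with probability at least $1-\tau$,*
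$$\|A\hat x-SA\hat x\|\ge\frac{(N+1)^{-\kappa}}{4pK^3}.$$

*Proof.* Let $m=N+1$ and $\delta=1/(6m)$. Fix $i_1<\dots<i_k$ with $k\le m$, and put $\ell_j=e_0+e_{i_j}$. We identify $f\in\mathbb R_+^k$ with a sequence supported on these indices, so that $u(f)=\sum_jf_j\ell_j$. Define
$$t_j(f)=f_1+\dots+f_{j-1}+\tfrac12f_j,\qquad c_j(f)=\frac{2K}{q-1}\,t_j(f)^{q-1}+2j\delta-1,$$
$$H_j(\xi,f)=\langle\ell_j,\ \xi+J_*u(f)\rangle+c_j(f).$$
For $\xi\in E_2$, consider the complementarity problem
$$f_j\ge0,\qquad H_j(\xi,f)\ge0,\qquad f_jH_j(\xi,f)=0\qquad(1\le j\le k).\tag{3.6}$$
We shall put $S_{i_1\dots i_k}\xi=\xi+J_*u(f)$, where $f$ solves (3.6).

*Step 1: $c=(c_j)$ is monotone on $\mathbb R_+^k$.* Let $f$ have positive entries, and let $g\in\mathbb R^k$ have partial sums $P_j$, with $P_0=0$. Then
$$g\cdot c'(f)g=K\sum_{j=1}^kt_j(f)^{q-2}\,(P_j^2-P_{j-1}^2).$$
The numbers $t_j(f)^{q-2}$ are positive and nonincreasing in $j$, so this sum is nonnegative by summation by parts. Monotonicity extends to the boundary by continuity.

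*Step 2: the mapping is well defined, continuous and firmly nonexpansive-like.* By (H1),
$$f\cdot H(\xi,f)\ge(|f|/K)^q-(K\|\xi\|+1)|f|.\tag{3.7}$$
A continuous mapping on a nonempty compact convex subset of $\mathbb R^k$ admits a solution of its variational inequality [19]. So there is $f$ in the simplex $\{f\ge0:|f|\le\rho\}$ with $H(\xi,f)\cdot(f'-f)\ge0$ for every $f'$ in that simplex. Taking $f'=0$ and using (3.7), we see that $|f|<\rho$ when $\rho$ is large. Then $f$ solves (3.6).

Let $f$ and $f'$ solve (3.6) at $\xi$ and $\xi'$. Put $u=u(f)$ and $y=\xi+J_*u$, and define $u',y'$ likewise. Complementarity and Step 1 give
$$\langle u-u',y-y'\rangle=(f-f')\cdot\big(H(\xi,f)-H(\xi',f')\big)-(f-f')\cdot\big(c(f)-c(f')\big)\le0.\tag{3.8}$$
If $\xi=\xi'$, strict monotonicity of $J_*$ forces $u=u'$. Thus $S_{i_1\dots i_k}$ is single-valued. Since $J(\xi-y)=-u$, inequality (3.8) is exactly (2.1). By (3.7), the solutions $f$ are bounded when $\xi$ is bounded, and (3.6) is preserved under limits. This proves continuity.

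*Step 3: property (2.3) holds.* Let $i_1<\dots<i_m$, and suppose that $|\langle e_i,\xi\rangle|\le\delta$ for all $i\ge i_k$. Take a solution $f$ of the problem with $k$ indices and extend it by zeros. The values $H_1,\dots,H_k$ do not change. For $j>k$, (H2) gives
$$\langle\ell_j-\ell_k,\ \xi+J_*u(f)\rangle\ge-2\delta-K|f|^{q-2}f_k,$$
where $|f|^{q-2}f_k$ means $0$ if $f=0$. On the other hand, concavity of $t^{q-1}$ gives
$$c_j(f)-c_k(f)\ge\frac{2K}{q-1}\Big(|f|^{q-1}-\big(|f|-\tfrac12f_k\big)^{q-1}\Big)+2\delta\ge K|f|^{q-2}f_k+2\delta .$$
Hence $H_j\ge H_k\ge0$, and the extended vector solves the problem with $m$ indices.

*Step 4: solutions and residuals.* Write $S_0=S_{i_1\dots i_m}$, and let $x$ be given by (H4) for these indices. Then $f=0$ solves (3.6) at $Ax$, so $Ax\in F(S_0)$.

Next let $\xi$ lie in the range of $A$, with $|\langle e_{i_m},\xi\rangle|\le\delta$. Let $f$ solve (3.6) and put $u=u(f)$. We have $\langle e_0,\xi\rangle=0$, $\|\ell_m\|\le K$ and $t_m(f)\le K\|u\|$. Therefore
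$$0\le H_m\le(2m+1)\delta-1+\Big(K+\frac{2K^q}{q-1}\Big)\|u\|^{q-1}\le-\frac12+2pK^2\|u\|^{q-1}.$$
It follows that $\|\xi-S_0\xi\|=\|u\|^{q-1}\ge1/(4pK^2)$.

Finally, rescale all the mappings by $\lambda=1/(Km^\kappa)$. Apply Lemma 2.6 to the rescaled family, with threshold $\lambda\delta$ and $\xi_m=A\hat x$. By Step 4, the resulting mapping $S=\lambda S_0(\cdot/\lambda)$ has both required properties. ∎

From now on, $L_p=L_p[0,1]$ and $A$ is the linear isometry of $L_p$ given by
$$Ax(t)=\begin{cases}x(2t),&0\le t<\frac12,\\-x(2t-1),&\frac12\le t\le1.\end{cases}\tag{3.9}$$

Disjointly supported functions $e_i$ satisfy (H4) with $\kappa=1/p$. In the usual norm they violate (H2), because $\langle e_i,J_*u(f)\rangle$ is then proportional to $f_i^{q-1}$. A small change of norm removes this obstacle.

Let $\Omega_0=[0,\frac14)\cup[\frac12,\frac34)$, and let $\Omega_1,\Omega_2,\ldots$ be disjoint nondegenerate subintervals of $[\frac14,\frac12)$. Put
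$$\chi_i=|\Omega_i|^{-1/q}1_{\Omega_i}\in L_q,\qquad\chi_i^*=|\Omega_i|^{-1/p}1_{\Omega_i}\in L_p,\qquad Uv=(\langle v,\chi_i^*\rangle)_{i\ge1}.$$
By Hölder's inequality, $\|Uv\|_{\ell_2}\le\|Uv\|_{\ell_q}\le\|v\|_q$. For $0<\eta\le1$, define
$$Z=\Big\{\sum_{i\ge1}t_i\chi_i:\sum_{i\ge1}|t_i|\le\eta\Big\},\qquad\varphi(v)=\operatorname{dist}_{L_q}(v,Z)^q+\eta\|Uv\|_{\ell_2}^2 .$$
The set $Z$ is closed, convex and symmetric. The function $\varphi$ is convex, even and Lipschitz on bounded sets, and $\varphi(0)=0$. Let $\nu$ be the Minkowski functional of $\{\varphi\le1\}$, and let $X_\eta$ be $L_p$ with the norm dual to $\nu$.

**Lemma 3.4.** *The space $X_\eta$ is $p$-uniformly convex and uniformly smooth, and*
$$(1+\eta)^{-1}\|y\|_p\le\|y\|_{X_\eta}\le(1+\eta)\|y\|_p .$$
*If $\nu(v)=1$, then $\langle v,\varphi'(v)\rangle\ge1$ and $J_*v=\varphi'(v)/\langle v,\varphi'(v)\rangle$. Here*
$$\varphi'(v)=q|v-Pv|^{q-1}\operatorname{sgn}(v-Pv)+2\eta\,U^*Uv,\tag{3.10}$$
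*and $P$ is the metric projection of $L_q$ onto $Z$.*

*Proof.* If $\varphi(v)\le1$, then $\|v\|_q\le1+\eta$. If $\|v\|_q\le(1+\eta)^{-1}$, then $\varphi(v)\le(1+\eta)\|v\|_q\le1$. This proves the equivalence of norms. By convexity and continuity, $\nu(v)=1$ exactly when $\varphi(v)=1$, and $\nu\le\max\{1,\varphi\}$.

We first show that $\nu$ is $q$-uniformly smooth. We have $\operatorname{dist}(v\pm h,Z)\le\|v-Pv\pm h\|_q$, and real numbers satisfy $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$. Hence
$$\varphi(v+h)+\varphi(v-h)\le2\varphi(v)+4\|h\|_q^q\qquad(\|h\|_q\le1).\tag{3.11}$$
So the continuous convex function $\varphi$ is Fréchet differentiable. The differentiable function $\|\cdot-Pv\|_q^q+\eta\|U\cdot\|_{\ell_2}^2$ majorizes $\varphi$ and agrees with it at $v$, which gives (3.10).

Let $\nu(v)=1$. By convexity, $\langle v,\varphi'(v)\rangle\ge1$, and $y=\varphi'(v)/\langle v,\varphi'(v)\rangle$ is a norming functional of $v$. For $\nu(h)\le\frac18$, put $t=\langle h,y\rangle$ and $k=(h-tv)/(1+t)$. Then
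$$|t|\le\nu(h),\qquad\|k\|_q\le5\nu(h)\le1,\qquad\langle k,\varphi'(v)\rangle=0.$$
So $\varphi(v-k)\ge1$, and (3.11) gives $\varphi(v+k)\le1+4\|k\|_q^q$. Thus
$$\nu(v+h)=(1+t)\,\nu(v+k)\le1+t+C\nu(h)^q$$
with an absolute constant $C$. Adding the same inequality for $-h$ bounds the modulus of smoothness at $s\le\frac18$ by $Cs^q$. For larger $s$, the trivial bound $s$ suffices. Hence $\nu$ is $q$-uniformly smooth, and $J_*v=y$.

We next show that $\nu$ is uniformly convex. Let $\nu(v_n)=\nu(v_n')=1$ and $\nu\big(\frac{v_n+v_n'}2\big)\to1$. Then $\varphi\big(\frac{v_n+v_n'}2\big)\to1$. With $w_n=v_n-Pv_n$ and $w_n'=v_n'-Pv_n'$, we have
$$1-\varphi\Big(\frac{v_n+v_n'}2\Big)\ge\Big[\frac{\|w_n\|_q^q+\|w_n'\|_q^q}2-\Big\|\frac{w_n+w_n'}2\Big\|_q^q\Big]+\frac\eta4\|U(v_n-v_n')\|_{\ell_2}^2 .$$
Both terms on the right are nonnegative, so both tend to zero. Since $\|\cdot\|_q^q$ is uniformly convex on bounded sets [16], we get $w_n-w_n'\to0$.

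Therefore $d_n=U(Pv_n-Pv_n')\to0$ in $\ell_2$. Also $\|d_n\|_{\ell_1}\le2\eta$. As $1<q<2$, Hölder's inequality gives $\|Pv_n-Pv_n'\|_q=\|d_n\|_{\ell_q}\to0$. Hence $v_n-v_n'\to0$. The asserted properties of $X_\eta$ follow by duality. ∎

**Theorem 3.5.** *Let $2<p<\infty$ and $E_1=L_p[0,1]$, and let $A$ be given by (3.9). Consider either of the following cases:*

- **(I)** *$E_2=L_p[0,1]$, $\kappa=\frac12$ and $c=\frac1{32p^{5/2}}$;*
- **(II)** *$E_2=X_\eta$ with $0<\eta\le1$, $\kappa=\frac1p$ and $c=\frac{\eta^3}{256p}$.*

*For every $N\ge1$, every $N$-evaluation method and every $\tau\in(0,1)$, there is a continuous firmly nonexpansive-like mapping $S$ on $E_2$ such that $\Gamma$ meets the closed unit ball and, with probability at least $1-\tau$,*
$$\|A\hat x-SA\hat x\|\ge c\,(N+1)^{-\kappa}.$$
*In both cases, a deterministic method attains $O(N^{-\kappa})$ on all such problems.*

*Proof.* The last assertion follows from Theorem 3.2 with $x_1=0$ in case (I), and from Lemma 2.3 in case (II). For the lower bounds, we verify (H1)–(H4).

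(I) Let $\rho_i$ be the Rademacher functions. The functions $\varepsilon_i=A\rho_i=\rho_1\rho_{i+1}$ are independent symmetric signs. Take $e_0=1$, $e_i=\varepsilon_i/2$ and $K=2\sqrt p$. Then $\frac12|f|\le u(f)\le\frac32|f|$ pointwise, which gives (H1).

The function $Y=u(f)-f_ie_i$ is independent of $\varepsilon_i$, and $Y-f_i/2\ge|f|/2$. Hence
$$\langle e_i,J_*u(f)\rangle=\frac14\int_0^1\Big[(Y+\tfrac12f_i)^{q-1}-(Y-\tfrac12f_i)^{q-1}\Big]dt$$
lies between $0$ and $\frac{q-1}4(|f|/2)^{q-2}f_i$. This gives (H2).

Condition (H3) follows from $\int Ax=0$ and Bessel's inequality, since $L_p\subset L_2$. For (H4), take $x=2\sum_{i\in\mathcal I}\rho_i$. Khintchine's inequality gives $\|x\|_p\le2\sqrt{(p-1)m}$.

(II) Take $e_0=\chi_0$, $e_i=\eta\chi_i$ and $K=4/\eta$. Write
$$u=u(f)=|f|\chi_0+\eta\sum_{i\ge1}f_i\chi_i.$$
Elements of $Z$ vanish on $\Omega_0$, so $\varphi(u/|f|)\ge1$. Hence $|f|\le\nu(u)\le2\|u\|_q\le4|f|$, which gives (H1).

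Let $v=u/\nu(u)$. Since $\nu(u)\ge|f|$, the part of $v$ outside $\Omega_0$ belongs to $Z$, and it is therefore $Pv$. The first term of (3.10) is thus supported on $\Omega_0$, and $\langle e_i,\varphi'(v)\rangle=2\eta^3f_i/\nu(u)$ for $i\ge1$. As $J_*u=\nu(u)^{q-1}J_*v$, Lemma 3.4 yields
$$0\le\langle e_i,J_*u\rangle\le2\eta^3\nu(u)^{q-2}f_i\le2|f|^{q-2}f_i .$$
This gives (H2).

By (3.9), $\int_{\Omega_0}Ax=0$. The normalized, disjointly supported functions $\chi_i$ tend weakly to zero in $L_q$, so (H3) holds. For (H4), choose $x$ so that $Ax=\eta^{-1}\sum_{i\in\mathcal I}\chi_i^*$ on $[0,\frac12)$. Then $\langle e_i,Ax\rangle=1$ for $i\in\mathcal I$, and $\|x\|_p=(2m)^{1/p}/\eta$. ∎

**Remark.** The two cases have the same $E_1$ and the same $A$, and their target norms differ by a factor of at most $1+\eta$. Nevertheless, the worst-case number of evaluations needed for residual $\varepsilon$ is $\Theta(\varepsilon^{-2})$ in (I) and $\Theta(\varepsilon^{-p})$ in (II). The norm enters through (2.1), which determines the mappings $S$ that are allowed.

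## 4. Applications

In this section, $E_1=L_p(\mu_1)$ and $E_2=L_p(\mu_2)$, and $A$ is again an arbitrary bounded linear operator.

### 4.1. Split common fixed point problems and strong convergence

**Theorem 4.1.** *Let both $T$ and $S$ be firmly nonexpansive-like, and let the solution set $\Gamma$ of (1.1) be nonempty. Put $\mathcal R(x)=(\|x-Tx\|^p+\|Ax-SAx\|^p)^{1/p}$. Define $\tilde Ax=(x,Ax)$ and $\tilde S(x,y)=(Tx,Sy)$, with values in $E_1\oplus_pE_2$.*

**(I)** *Algorithm (3.1), applied to $(\tilde A,\tilde S)$, satisfies*
$$\mathcal R(x_n)\le20p^2(1+\|A\|)\operatorname{dist}(x_1,\Gamma)\,n^{-1/2}.$$

**(II)** *Let $\{\bar x_k\}$ be generated by (1.2) for $(\tilde A,\tilde S)$, with the identity in place of $T$, bounded $\{\theta_k\}$, and a constant step size in $\big(0,(q/(C_q\|\tilde A\|^q))^{p-1}\big)$. Let $u_k$ be the $k$-th iterate of the algorithm in (I) started at $\bar x_k$. Then $u_k\to\Pi_\Gamma\bar x_0$ strongly and $\mathcal R(u_k)=o(k^{-1/2})$. Computing any one $u_k$ takes at most $2k$ evaluations of each of $T$ and $S$.*

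*Proof.* The space $E_1\oplus_pE_2$ is an $L_p$ space, and its duality mapping acts on each component separately. So $\tilde S$ is firmly nonexpansive-like, and (I) follows from Theorem 3.2.

The main theorem of [1] gives $\bar x_k\to\Pi_\Gamma\bar x_0$ for the parameters in (II). In particular, $\operatorname{dist}(\bar x_k,\Gamma)\to0$. Both limits in (II) now follow from the two estimates of Theorem 3.2. ∎

### 4.2. Split variational inclusion problems

Let $B:E_2\to2^{E_2^*}$ be maximal monotone. By Browder's surjectivity theorem [20] and strict monotonicity of $J$, each $\xi\in E_2$ determines a unique point $y=S_B\xi$ with $J(\xi-y)\in By$. Monotonicity of $B$ gives (2.1) for $S_B$, and $F(S_B)=B^{-1}(0)$. Theorem 3.2 therefore has the following consequence.

**Corollary 4.2.** *Suppose that $0\in B(Ax^*)$. Let $\{x_n\}$ be generated by (3.1) with $S=S_B$, and put $y_n=S_BAx_n$ and $M=20p^2\|A\|\,\|x_1-x^*\|$. Then*
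$$\|Ax_n-y_n\|\le Mn^{-1/2},\qquad\operatorname{dist}(0,By_n)\le M^{p-1}n^{-(p-1)/2}.$$

## 5. Examples

The first example compares (1.2) with (3.1). It shows that no sharper analysis of (1.2) can give the rate of Theorem 3.2.

**Example 5.1.** Suppose that $|\theta_n|\le\Theta$ and $0<\gamma_n\le\bar\gamma$ in (1.2), where $\bar\gamma\ge1$. Let $N\ge1$ satisfy $N^{p-2}\ge2\Theta$, and put $\varepsilon=\frac12(\bar\gamma N)^{-1/p}$. Take
$$E_1=E_2=\ell_p^2,\quad A(s,s')=(\varepsilon s,s'),\quad T=I,\quad S=0,\quad x_0=x_1=(1,0).$$
Then $\|A\|=1$ and $\Gamma=\{0\}$. We claim that the iterates of (1.2) satisfy
$$\|Ax_n-SAx_n\|\ge\tfrac14(\bar\gamma N)^{-1/p}\qquad(1\le n\le N).$$

We show by induction that every new constraint is a half-plane $\{s\le\text{const}\}$, that $x_n=(t_n,0)$, and that $0\le t_{n-1}-t_n\le\frac1{2N}$. Suppose that this holds up to some $n\le N$. Then $t_n\ge\frac12$, and the inertial term has size at most $\Theta(2N)^{1-p}\le2^{-p}/N$.

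Also, $Jz_n=(1-\gamma_n\varepsilon^p)Jw_n$ and $\gamma_n\varepsilon^p\le2^{-p}/N$. Hence $y_n=z_n=(\zeta,0)$, where $\zeta>0$ and
$$\zeta^{p-1}\ge t_n^{p-1}-2^{1-p}/N.$$
The new constraint is a half-plane with outer normal $Jw_n-Jz_n$, which is a positive multiple of $(1,0)$. It contains $z_n$. Since $\Delta_p$ is a sum over coordinates, we get $x_{n+1}=(t_{n+1},0)$ with $\min\{t_n,\zeta\}\le t_{n+1}\le t_n$. Therefore
$$2^{2-p}(t_n-t_{n+1})\le t_n^{p-1}-t_{n+1}^{p-1}\le2^{1-p}/N .$$
This completes the induction. The residual equals $\varepsilon t_n\ge\varepsilon/2$, as claimed. On the same problem, (3.1) has residual at most $20p^2N^{-1/2}$ at step $N$.

The second example shows that the hypothesis on $T$ in Theorem 4.1(I) cannot be replaced by that of [1], whichever method is used. It is a direct adaptation of [8].

**Example 5.2.** Let $E_1=\ell_p$, $S=I$ and $m=N+1$. Given $i_1<\dots<i_k$, let $T_{i_1\dots i_k}$ leave all other coordinates fixed and replace $x_{i_j}$ by $\max\{x_{i_j},t_j\}$, where
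$$t_1=1,\qquad t_j=\min\{1,\,4x_{i_{j-1}}-2\}\quad(j\ge2).$$
This mapping is continuous. Its fixed points are the vectors with $x_{i_j}\ge1$ for all $j$.

A coordinate that changes is raised to at most $1$. The partial derivative of $\Delta_p(x,x^*)$ in $x_i$ is $(p-1)|x_i|^{p-2}(x_i-x_i^*)$. So the mapping is left Bregman quasi-nonexpansive.

Property (2.3) holds for the coordinate functionals with $\delta=\frac14$, because then $t_j\le-1$ for $j>k$. If $x_{i_m}\le\frac14$, the first $j$ with $x_{i_j}<\frac34$ has $t_j=1$, so $\|x-T_{i_1\dots i_m}x\|\ge\frac14$.

Now rescale by $m^{-1/p}$ and apply Lemma 2.6. For every method that uses $N$ evaluations of $T$, we obtain a closed left Bregman quasi-nonexpansive mapping $T$ with a fixed point in the closed unit ball such that
$$\|\hat x-T\hat x\|\ge\tfrac14(N+1)^{-1/p}$$
with probability at least $1-\tau$.

**Remark.** We do not know whether the iterates of (3.1) converge strongly without the restarts of Theorem 4.1(II). We also do not know whether the order $N^{-1/2}$ is attainable, for $T=I$, whenever the admissible space $E_2$ is $2$-uniformly smooth.
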